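# A short proof of the oracle property of group penalized expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouhourane, Oualkacha and Yang (2024) introduced group penalized expectile regression (GPER) and a coupled version (COGPER) that separates mean effects from scale effects. Their main result is that the group local linear approximation algorithm, started at the group Lasso, converges to the oracle estimator in two iterations with high probability. We give one short proof for both models. The group Lasso, the oracle estimator and the iterates are all weighted group Lasso estimators, so a single inequality locates all three. A projection inequality controls the gradient at the oracle. The usual separate study of the oracle estimator disappears, and with it one of the three terms of the failure probability. We also show that one constant printed in the COGPER theorem has to be corrected.

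**Keywords** Expectile · Group Lasso · Folded concave penalty · Oracle property

## 1 Introduction

Non-convex penalties such as SCAD (Fan and Li 2001) and MCP (Zhang 2010) select variables without shrinking large coefficients. The estimators are often computed by the local linear approximation of Zou and Li (2008), which solves a sequence of weighted Lasso problems. Fan et al. (2014) showed that this algorithm reaches the oracle estimator and stays there when three events occur: the initial estimator is accurate, the gradient at the oracle is small, and the active coefficients of the oracle are large.

Expectile regression (Newey and Powell 1987) uses an asymmetric squared loss to describe heteroscedastic data. Gu and Zou (2016) established its oracle property in high dimensions, together with that of a coupled model for the mean and the scale. Ouhourane et al. (2024), abbreviated OOY below, extended both results to grouped predictors in their Theorems 4 and 7. Their proof bounds the three events one at a time, once for each model, and imports five lemmas from Gu and Zou (2016). Man et al. (2022) obtain oracle rates under weaker signals, for a robust loss and a random design.

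In this paper, we prove the two theorems of OOY from two elementary inequalities and standard sub-Gaussian tail bounds. There are three savings.

1. The oracle estimator is a group Lasso with weights $0$ and $\infty$. The error bound for the initial estimator therefore holds for the oracle, on the same event. The third event needs no analysis and costs no probability.
2. The same bound, centred at the oracle, has radius zero. This gives exact recovery and uniqueness at every iteration.
3. The gradient at the oracle is controlled by the projection of the noise on the active columns. No $\ell_2$ error bound for the oracle and no eigenvalue of a Gram matrix is needed.

Several ingredients are borrowed. Our Lemma 1 is a group form of the weighted Lasso inequality of Huang and Zhang (2012). Centring such an inequality at the oracle appears in Zhang (2013). For least squares the oracle residual is an exact projection, a fact also used there, and our Lemma 2 is a substitute for that identity. The passage from an accurate estimate to the next weights is that of Fan et al. (2014). Our contribution is to combine these ideas so that the remaining steps become unnecessary.

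Section 2 presents the algorithm and the result for GPER. Section 3 treats COGPER and compares our statements with the published ones, and Sect. 4 is a discussion. Appendix 1 contains the whole proof of the two theorems. Appendices 2 and 3 concern only the comparison.

## 2 Expectile regression with group penalties

### 2.1 Overview and notation

Fix $\tau\in(0,1)$ and put $\underline c=\tau\wedge(1-\tau)$ and $\bar c=\tau\vee(1-\tau)$. The expectile loss is $\rho_\tau(u)=|\tau-\mathbb 1_{(u\le0)}|u^2$. Its derivative $\psi$ is continuous, positively homogeneous and piecewise linear with slopes $2\underline c$ and $2\bar c$. Hence, for all $u,v$,

$$\psi(u)-\psi(v)=h\,(u-v)\quad\text{for some }h\in[2\underline c,2\bar c].\tag{1}$$

The $\tau$-expectile of a random variable $Y$ is the root $e$ of $\mathbb E\psi(Y-e)=0$.

The design $X$ is a fixed $n\times p$ matrix whose largest column norm is $M_0\sqrt n$. Its columns are partitioned into groups $X_k$, $k\in\mathcal G$, of sizes $p_k$. For a set $S$ of groups, let $p_S=\sum_{k\in S}p_k$ and $\bar p_S=\max_{k\in S}p_k$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_{2,1}=\sum_k\|v_k\|$ and $\|v\|_{2,\infty}=\max_k\|v_k\|$. The errors $\epsilon_i$ are i.i.d., non-degenerate and sub-Gaussian, meaning that $\|\epsilon_i\|_{SG}=\sup_{r\ge1}r^{-1/2}(\mathbb E|\epsilon_i|^r)^{1/r}$ is finite.

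### 2.2 The group local linear approximation (GLLA) algorithm

Let $L(\theta)$ be a convex loss whose parameter is divided into blocks $\theta_k$. Let $\theta^*\ne0$ be the true value and $\mathcal A=\{k:\theta_k^*\ne0\}$ the active set. Let $q$ be the largest size of an inactive block, with $q=1$ if there is none. For weights $t_k\in[0,\infty]$, consider

$$\min_\theta\Big\{L(\theta)+\sum_kt_k\|\theta_k\|\Big\},\tag{2}$$

where $t_k=\infty$ imposes $\theta_k=0$. Every estimator in this paper solves (2):

- the group Lasso $\hat\theta^{(0)}$ has fixed weights $t_k=\mu_k>0$;
- the oracle estimator $\hat\theta^{or}$ has $t_k=0$ on $\mathcal A$ and $t_k=\infty$ elsewhere;
- the GLLA iterate $\hat\theta^{(i)}$, $i\ge1$, has $t_k=P'_{\lambda_k}(\|\hat\theta_k^{(i-1)}\|)$.

The penalty $P_\lambda$ is non-decreasing and, for positive constants $a_1$ and $a_2<a$, satisfies

$$P_\lambda'(x)\ge a_1\lambda\ \text{ for }0\le x\le a_2\lambda,\qquad P_\lambda'(x)=0\ \text{ for }x\ge a\lambda.\tag{3}$$

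This covers the folded concave class of OOY, including SCAD and MCP. Put $a_0=1\wedge a_2$.

We say that GLLA *finds the oracle* if, whichever group Lasso solution is used as the start, $\hat\theta^{or}$ is the unique solution at every iteration $i\ge1$, and its set of non-zero blocks is exactly $\mathcal A$. In particular, the algorithm has then converged after two iterations.

### 2.3 Theory for GPER

For a matrix $Z$ with one block of columns for each $\theta_k$, and for $N\geq 3$, define the invertibility factor

$$\varrho(Z,N)=\inf\Big\{\frac{\|Z\delta\|^2}{n\|\delta_{\mathcal A}\|_{2,1}\|\delta\|_{2,\infty}}:\ \delta\ne0,\ \|\delta_{\mathcal A^c}\|_{2,1}\le N\|\delta_{\mathcal A}\|_{2,1}\Big\}.\tag{4}$$

The restricted eigenvalue $\kappa$ of OOY has $n\|\delta\|_{2,1}^2$ in the denominator, so $\kappa\le\varrho$. Each of their three alternative conditions on $\lambda$ (through $\kappa$, through $\varrho$, or through both) thus implies the condition through $\varrho$, and we state only that one.

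The probabilities involve an absolute constant $C>0$ and two functions,

$$B(x;S,\sigma)=2p_S\exp\Big(-\frac{Cnx^2}{4\sigma^2M_0^2\,\bar p_S}\Big),$$

$$G(t;s,\sigma,\nu)=2\exp\Big(-\frac{C\nu^2(t-\nu\sqrt s)_+^2}{\sigma^4}\Big)\wedge2s\exp\Big(-\frac{Ct^2}{\sigma^2s}\Big),$$

which are taken to be zero when $S=\emptyset$ or $s=0$.

In GPER, $y=X\beta^*+\epsilon$ with $\mathbb E\psi(\epsilon_i)=0$. The parameter is $\theta=\beta$, the loss is $L(\beta)=n^{-1}\sum_i\rho_\tau(y_i-x_i^\top\beta)$, and $(\mu_k,\lambda_k)=(\mu,\lambda)$ for all $k$. Let $\sigma_0$ be the sub-Gaussian norm of $\psi(\epsilon_i)$ and $\nu_0$ its standard deviation.

**Theorem 1** *Suppose that $\varrho=\varrho(X,3)>0$, that $\lambda\ge3\mu/(4\underline c\,a_0\varrho)$, and that $\|\beta_k^*\|>(a+1)\lambda$ for $k\in\mathcal A$. Then GLLA finds the oracle with probability at least*

$$1-B(\mu;\mathcal G,\sigma_0)-B(a_1\lambda;\mathcal A^c,\sigma_0)-G(T_1;p_{\mathcal A},\sigma_0,\nu_0),\qquad T_1=\frac{a_1\lambda}{2M_0}\sqrt{\frac{n\underline c}{q\bar c}}.$$

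Theorem 1 is proved in Appendix 1.

## 3 The coupled model

### 3.1 Methodology

Now let $y_i=x_i^\top\beta^*+(x_i^\top\gamma^*)\epsilon_i$, with $\mathbb E\epsilon_i=0$ and $x_i^\top\gamma^*>0$. Let $e_\tau$ be the $\tau$-expectile of $\epsilon_i$ and put $\phi^*=e_\tau\gamma^*$. COGPER estimates $\theta=(\beta,\phi)$ with the loss

$$L(\beta,\phi)=\frac1n\sum_{i=1}^n\Big\{\tfrac12(y_i-x_i^\top\beta)^2+\rho_\tau(y_i-x_i^\top\beta-x_i^\top\phi)\Big\}.$$

The blocks of $\beta$ have tuning parameters $(\mu_1,\lambda_1)$ and those of $\phi$ have $(\mu_2,\lambda_2)$. The set $\mathcal A$ is the disjoint union of the active sets $\mathcal A_1$ of $\beta^*$ and $\mathcal A_2$ of $\phi^*$.

### 3.2 Theory for COGPER

Put $\eta_i=\psi(\epsilon_i-e_\tau)$, $\sigma_1=\|\epsilon_i\|_{SG}+\|\eta_i\|_{SG}$ and $\sigma_2=\|\eta_i\|_{SG}$. Let $\nu_1$ and $\nu_2$ be the standard deviations of $\epsilon_i+\eta_i$ and $\eta_i$. Define

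$$M_1=\|X\gamma^*\|_\infty,\qquad c_0=\tfrac12\Big(1+4\underline c-\sqrt{1+16\underline c^2}\Big),$$

and let $\lambda=\lambda_1\wedge\lambda_2$, $\bar\mu=\mu_1\vee\mu_2$ and $\underline\mu=\mu_1\wedge\mu_2$.

**Theorem 2** *Suppose that $\varrho=\varrho(I_2\otimes X,3\bar\mu/\underline\mu)>0$ and $\lambda\ge3\bar\mu/(2c_0a_0\varrho)$. Suppose also that $\|\beta_k^*\|>(a+1)\lambda_1$ on $\mathcal A_1$ and $\|\phi_k^*\|>(a+1)\lambda_2$ on $\mathcal A_2$. Then GLLA finds the oracle with probability at least*

$$1-\sum_{j=1}^2\Big\{B(\mu_j;\mathcal G,M_1\sigma_j)+B(a_1\lambda;\mathcal A_j^c,M_1\sigma_j)+G(T_2;p_{\mathcal A_j},\sigma_j,\nu_j)\Big\},$$

*where*

$$T_2=\frac{a_1\lambda}{2M_0M_1}\sqrt{\frac{nc_0}{2q(1+4\bar c)}}.$$

Theorem 2 is proved in Appendix 1.

### 3.3 Comparison with the published statements

The statements of OOY contain some misprints. We read them as their proofs use them:

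- The group weights $w_k$ and $u_k$ equal one. The norm in the denominator of (C3) is squared, and (C4') and (C5') contain the factor $1/n$ once.
- The constant $M_1$ and the second half of (A2) refer to $\gamma^*$. In Theorem 7, $\lambda=\lambda_1\wedge\lambda_2$, and $\phi_{\min},\phi_{\max}$ are the extreme eigenvalues of the two matrices $n^{-1}X_{\mathcal A_j}^\top X_{\mathcal A_j}$.
- The constant $c_0$ is as above. The printed one is smaller, and is negative at $\tau=1/2$.
- In their tail function $\Gamma$, the positive part is squared and $\nu$ is a standard deviation; see (10).

With these readings, their hypotheses imply ours. Their failure probabilities are $p_1+p_2+p_3$ for GPER and $\pi_1+\pi_2+\pi_3$ for COGPER, with one term for each of the three events.

One further point affects the size of the bound. The term $\pi_2$ is printed with the constant $Q_2=a_1/\{(1+2\bar c)M_0\phi_{\max}^{1/2}\}$. The argument in their displays (57)–(59) yields $Q_2\,c_0\phi_{\min}/(2q)$, but the extra factor is dropped along the way. We obtain the larger, and hence better, constant

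$$Q_2'=Q_2\,c_0\phi_{\min}/\sqrt q.$$

**Corollary 3** *Theorem 4 of OOY holds with $p_3$ replaced by zero. Their Theorem 7 holds with $\pi_3$ replaced by zero and with $Q_2'$ in place of $Q_2$.*

Corollary 3 is proved in Appendix 2. We do not prove Theorem 7 with the printed $Q_2$ in general, because that statement is false.

**Proposition 4** *There is a sequence of COGPER problems with Gaussian errors, standardized columns and the SCAD penalty, satisfying the hypotheses of Theorem 2, for which $\pi_1+\pi_2+\pi_3\to0$ with the printed $Q_2$, while the probability that some iterate $\hat\theta^{(i)}$, $i\geq1$, equals the oracle tends to zero.*

In the common case of orthonormalized groups and SCAD, the constant is irrelevant, since the second term can be deleted as well.

**Proposition 5** *Suppose in addition that $\|X_k\|_{op}\le\sqrt n$ for all $k$ and that $a_1\ge a_0$, as is the case for SCAD. Then the failure probabilities in Theorems 1 and 2 are at most $p_1=B(\mu;\mathcal G,\sigma_0)$ and $\pi_1=\sum_jB(\mu_j;\mathcal G,M_1\sigma_j)$, respectively.*

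Both propositions are proved in Appendix 3.

## 4 Discussion

The proof shows that the GLLA update is constant on a ball around $\theta^*$, and that this ball contains both the group Lasso and the oracle. Its deterministic part uses only the curvature bounds (5) below, so it applies to any loss that satisfies them.

Group weights $w_k\ge1$, such as $\sqrt{p_k}$, need no new argument. One takes $\mu_k=w_k\mu$ and computes $\bar\mu$ and $\underline\mu$ from these values; multiplying the later weights by $w_k$ only helps. We have kept the signal strength condition of OOY. Weakening it by allowing more iterations, as in Zhang (2013) and Man et al. (2022), is a separate question.

## Appendix 1: Proof of Theorems 1 and 2

Both losses have the form $L(\theta)=F(Z\theta)/n$, where for all $u,v$

$$\nabla F(u)-\nabla F(v)=H(u-v)\quad\text{for some symmetric }H\text{ with }mI\preceq H\preceq MI.\tag{5}$$

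For GPER, take $Z=X$. By (1), $H$ is diagonal and $(m,M)=(2\underline c,2\bar c)$.

For COGPER, take $Z=I_2\otimes X$. By (1), $H$ is a direct sum over the observations of matrices $\left(\begin{smallmatrix}1+h&h\\h&h\end{smallmatrix}\right)$ with $h\in[2\underline c,2\bar c]$. Such a matrix increases with $h$, has smallest eigenvalue $c_0$ at $h=2\underline c$, and has trace at most $1+4\bar c$. So $(m,M)=(c_0,1+4\bar c)$.

Let $\bar\mu=\max_k\mu_k$, $\underline\mu=\min_k\mu_k$, $\lambda=\min_k\lambda_k$, $N=3\bar\mu/\underline\mu$ and $\varrho=\varrho(Z,N)$. In both theorems the hypotheses read

$$\frac{3\bar\mu}{2m\varrho}\le a_0\lambda,\qquad\|\theta_k^*\|>(a+1)\lambda_k\quad(k\in\mathcal A).\tag{6}$$

The group Lasso exists because its objective is coercive, and the oracle exists because $F$ is strongly convex. Let $\xi=\nabla F(Z\theta^*)$, and let $\Pi$ be the orthogonal projection on the column space of $Z_{\mathcal A}$.

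**Lemma 1** *Let $\theta'$ vanish outside $\mathcal A$, put $g_k=\|\nabla_kL(\theta')\|$, and let $b\ge0$. If*

$$t_k+g_k\le b\quad(k\in\mathcal A),\qquad t_k-g_k>b/N\quad(k\notin\mathcal A),$$

*then every solution $\hat\theta$ of (2) satisfies $\|\hat\theta-\theta'\|_{2,\infty}\le b/(m\varrho)$.*

*Proof* Let $\delta=\hat\theta-\theta'$, and assume $\delta\ne0$. Blocks with $t_k=\infty$ have $\delta_k=0$ and are left out of the sums. For the others, $-\nabla_kL(\hat\theta)$ is a subgradient of $t_k\|\cdot\|$ at $\hat\theta_k$, so $\langle\nabla_kL(\hat\theta),\delta_k\rangle\le t_k(\|\theta_k'\|-\|\hat\theta_k\|)$. Together with (5), this gives

$$0\le\frac mn\|Z\delta\|^2\le\langle\nabla L(\hat\theta)-\nabla L(\theta'),\delta\rangle\le b\|\delta_{\mathcal A}\|_{2,1}-\sum_{k\notin\mathcal A}(t_k-g_k)\|\delta_k\|.$$

Either $\delta_{\mathcal A^c}=0$, or $(b/N)\|\delta_{\mathcal A^c}\|_{2,1}<b\|\delta_{\mathcal A}\|_{2,1}$. In both cases $\delta$ lies in the cone of (4) and $\delta_{\mathcal A}\ne0$. Hence $m\varrho\|\delta_{\mathcal A}\|_{2,1}\|\delta\|_{2,\infty}\le b\|\delta_{\mathcal A}\|_{2,1}$. □

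**Lemma 2** $\|\nabla F(Z\hat\theta^{or})-\xi\|\le\sqrt{M/m}\,\|\Pi\xi\|$.

*Proof* Let $v=Z(\hat\theta^{or}-\theta^*)$, so that $\Pi v=v$ and $\nabla F(Z\hat\theta^{or})=\xi+Hv$. This gradient is orthogonal to the columns of $Z_{\mathcal A}$, hence to $v$. Therefore

$$v^\top Hv=-\langle\Pi\xi,v\rangle\le\|\Pi\xi\|\sqrt{v^\top Hv/m},$$

and $\|Hv\|^2\le M\,v^\top Hv\le(M/m)\|\Pi\xi\|^2$. □

**The deterministic argument.** We show that GLLA finds the oracle whenever the noise satisfies

$$\|\nabla_kL(\theta^*)\|<\frac{\mu_k}2\ \ (\text{all }k),\qquad\|\nabla_kL(\theta^*)\|<\frac{a_1\lambda}2\ \ (k\notin\mathcal A),\qquad\|\Pi\xi\|\le\frac{a_1\lambda}{2M_0}\sqrt{\frac{nm}{qM}}.\tag{7}$$

*Step 1.* Take $\theta'=\theta^*$ and $b=3\bar\mu/2$ in Lemma 1, so that $b/N=\underline\mu/2$. By the first condition in (7), the lemma applies both to the group Lasso weights and to the oracle weights. By (6), $\hat\theta^{(0)}$ and $\hat\theta^{or}$ both lie in the ball

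$$\mathcal N=\{\theta:\|\theta-\theta^*\|_{2,\infty}\le a_0\lambda\}.$$

*Step 2.* For $k\in\mathcal A$ we have $\nabla_kL(\hat\theta^{or})=0$. For $k\notin\mathcal A$ we have $\|Z_k\|_{op}\le M_0\sqrt{nq}$, so Lemma 2 and (7) give

$$\|\nabla_kL(\hat\theta^{or})\|\le\|\nabla_kL(\theta^*)\|+\frac{\|Z_k\|_{op}}n\sqrt{\frac Mm}\,\|\Pi\xi\|<a_1\lambda.\tag{8}$$

*Step 3.* By (6), every $\theta\in\mathcal N$ has $\|\theta_k\|>a\lambda_k$ on $\mathcal A$ and $\|\theta_k\|\le a_2\lambda_k$ elsewhere. By (3), the weights computed from $\theta$ are zero on $\mathcal A$ and at least $a_1\lambda$ elsewhere. By Step 2, the oracle satisfies the optimality conditions of (2) for these weights. Lemma 1 with $\theta'=\hat\theta^{or}$ and $b=0$ shows that it is the only solution.

Thus the update sends all of $\mathcal N$ to $\hat\theta^{or}$. By Step 1, $\hat\theta^{(i)}=\hat\theta^{or}$ for every $i\ge1$. Since $\hat\theta^{or}\in\mathcal N$, none of its active blocks vanishes.

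**The probability of (7).** Let $\zeta$ have i.i.d. centred coordinates with standard deviation $\nu>0$ and sub-Gaussian norm at most $\sigma$. There is an absolute constant $C>0$ such that, for every vector $w$, matrix $D$ and $x>0$,

$$\mathbb P(|w^\top\zeta|\ge x)\le2e^{-Cx^2/(\sigma^2\|w\|^2)},\qquad\mathbb P(\|D\zeta\|>\nu\|D\|_F+x)\le2e^{-C\nu^2x^2/(\sigma^4\|D\|_{op}^2)}.\tag{9}$$

These are Hoeffding's inequality (Vershynin 2012, Proposition 5.10, with $C$ halved to make the prefactor 2) and Theorem 2.1 of Rudelson and Vershynin (2013) applied to $\zeta/\nu$. They are the only outside results that we use.

Let $W$ be diagonal with entries in $(0,M_1]$, let $S\subset\mathcal G$, and let $\Pi_S$ project on the column space of $X_S$. We claim that

$$\mathbb P\Big(\max_{k\in S}\frac{\|X_k^\top W\zeta\|}n\ge\frac x2\Big)\le B(x;S,M_1\sigma),\qquad\mathbb P(\|\Pi_SW\zeta\|>M_1t)\le G(t;p_S,\sigma,\nu).$$

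On the first event, one of the $p_S$ columns $w$ of $WX_S$ has $|w^\top\zeta|\ge nx/(2\sqrt{\bar p_S})$. Since $\|w\|^2\le nM_0^2M_1^2$, Hoeffding's inequality gives $B$. For the first branch of $G$, take $D=\Pi_SW/M_1$ in (9), noting that $\|D\|_{op}\le1$ and $\|D\|_F\le\sqrt{p_S}$. For the second branch, apply Hoeffding's inequality at level $t/\sqrt{p_S}$ to the coordinates of $D\zeta$ in an orthonormal basis of the range of $\Pi_S$.

It remains to identify the noise in $\nabla_kL(\theta^*)=Z_k^\top\xi/n$. The variables below are centred, and they are sub-Gaussian because $|\psi(u)|\le2|u|$.

For GPER, $-\xi=(\psi(\epsilon_i))_i$, and the last condition in (7) is $\|\Pi\xi\|\le T_1$. The claim with $W=I$ and $M_1=1$, followed by a union bound, gives Theorem 1.

For COGPER, put $W=\operatorname{diag}(x_i^\top\gamma^*)$, $\zeta^{(1)}=\epsilon+\eta$ and $\zeta^{(2)}=\eta$. Positive homogeneity of $\psi$ gives $-\xi=(W\zeta^{(1)},W\zeta^{(2)})$. The last condition in (7) holds if $\|\Pi_{\mathcal A_j}W\zeta^{(j)}\|\le M_1T_2$ for $j=1,2$. The claim for each $j$, followed by a union bound, gives Theorem 2. □

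## Appendix 2: Proof of Corollary 3

The terms $B(\cdot\,;\mathcal G,\cdot)$ in Theorems 1 and 2 make up $p_1$ and $\pi_1$. The other $B$ terms are at most the exponential terms of $p_2$ and $\pi_2$, which have $\bar p_{\mathcal G}$ and $\bar p_{\mathcal A_j^c}^2$ in place of $\bar p_{\mathcal A^c}$ and $\bar p_{\mathcal A_j^c}$. The remaining terms of $p_2$ and $\pi_2$ are values of

$$\Gamma(x;n,s,\sigma,R,\rho,\nu)=2\exp\Big(-\frac{C\nu^2(\sqrt nx-\nu\sqrt{\rho s})_+^2}{\sigma^4\rho}\Big)\wedge2s\exp\Big(-\frac{Cnx^2}{\sigma^2R^2s}\Big).\tag{10}$$

Comparing branches, $G(T;s,\sigma,\nu)\le\Gamma$ as soon as $T\ge\sqrt nx/(R\wedge\sqrt\rho)$. We also use that the smallest eigenvalue of a principal submatrix of $n^{-1}X^\top X$ is at most $M_0^2$.

For GPER, OOY take $R=M_0$, $\rho=\rho_{\max}$ and $x=a_1\lambda\underline c\rho_{\min}/(2\bar cM_0\sqrt{\rho_{\max}\bar p_{\mathcal G}})$, where $\rho_{\min}$ and $\rho_{\max}$ are the extreme eigenvalues of such a submatrix. Then $R\wedge\sqrt\rho\ge\sqrt{\rho_{\min}}$, and

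$$\frac{\sqrt nx}{\sqrt{\rho_{\min}}}\le\frac{a_1\lambda}{2M_0}\sqrt{\frac nq}\;\frac{\underline c}{\bar c}\le T_1.$$

For COGPER, $R=M_0M_1$, $\rho\ge M_1^2\phi_{\min}$ and $x=Q_2'\lambda/2$. Then $R\wedge\sqrt\rho\ge M_1\sqrt{\phi_{\min}}$, and

$$\frac{\sqrt nx}{M_1\sqrt{\phi_{\min}}}\le\frac{a_1\lambda}{2M_0M_1}\sqrt{\frac nq}\;\frac{c_0}{1+2\bar c}\le T_2,$$

because $2c_0\le1$ and $1+4\bar c\le(1+2\bar c)^2$. □

## Appendix 3: Proof of Propositions 4 and 5

**Proof of Proposition 4** Let $\tau=0.9$, $\epsilon_i\sim N(0,1)$, $n=q^6$ and $q\to\infty$. With $\mathbf e_i$ the coordinate vectors of $\mathbb R^n$, put

$$v_j=\sqrt{\frac n2}\,(\mathbf e_{2j-1}-\mathbf e_{2j}),\qquad u=\sqrt{\frac n{2q^2}}\sum_{i\le2q^2}\mathbf e_i.$$

The design has three parts:

- the columns $v_1,\dots,v_{q^2}$ form $q$ groups of size $q$, which make up $\mathcal A_1$ and on which all entries of $\beta^*$ equal one;
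- the constant column is the only group in $\mathcal A_2$, and its entry of $\gamma^*$ equals one;
- one last group, inactive for both parameters, has the columns $(u+v_{q^2+l})/\sqrt2$, $1\le l\le q$.

Then $M_0=M_1=\phi_{\min}=\phi_{\max}=1$. The $v_j$ are orthogonal to each other, to $u$ and to the constant column, and $u$ vanishes on more than half of the rows. Hence $n^{-1}X^\top X\succeq I/2$, and so $\varrho\ge1/(2\sqrt{q+1})$.

Take $\mu_1=\mu_2=\sqrt{q/n}\,\log q$ and $\lambda_2=q^{5/4}/\sqrt n$. Use SCAD with $a=4$ and $\lambda_1=q\lambda_2$, or alternatively with $a=q$ and $\lambda_1=\lambda_2$. In either case (6) holds for large $q$.

Below, $c>0$ denotes constants independent of $q$. We have $\pi_1=O(q^2e^{-c\log^2q})$, and the exponential terms of $\pi_2$ are $O(q^2e^{-c\sqrt q})$. The $\Gamma$ terms of $\pi_2$ have first argument $Q_2\lambda_2/2$, and those of $\pi_3$ have first argument at least $c_0(1+a)\lambda_1/(2q)$. Both arguments are at least $c\lambda_2$, and $s\le q^2$. By the second branch of (10), these terms are also $O(q^2e^{-c\sqrt q})$. The printed failure bound therefore tends to zero.

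We now compute the oracle. Let $r=y-X\hat\beta^{or}$, and let $\hat f$ be the active entry of $\hat\phi^{or}$. For $j\le q^2$, the sum $r_{2j-1}+r_{2j}$ is fixed and the difference is free. By strict convexity, both residuals equal $\bar\epsilon_j=(\epsilon_{2j-1}+\epsilon_{2j})/2$. All other residuals are $r_i=\epsilon_i$. Since $\sum_i\psi(r_i-\hat f)=0$ and $q^2/n\to0$, the law of large numbers and monotonicity give $\hat f\to e_\tau$ in probability.

Consider the gradient of $L$ at the oracle with respect to the last block of $\phi$. Its component along $(1,\dots,1)/\sqrt q$ is

$$-\frac1{\sqrt{nq}}\Big\{\sum_{j\le q^2}\psi(\bar\epsilon_j-\hat f)+O_P(q)\Big\}=-\frac{q^{3/2}}{\sqrt n}\big\{\mathbb E\psi(\bar\epsilon_1-e_\tau)+o_P(1)\big\}.$$

The expectation is a non-zero constant, because the $\tau$-expectile of $\bar\epsilon_1$ is $e_\tau/\sqrt2\ne e_\tau$. Every SCAD weight on this block is at most $\lambda_2=q^{5/4}/\sqrt n$. With probability tending to one, the oracle thus violates the optimality conditions of every GLLA iteration. □

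**Proof of Proposition 5** It suffices to derive the strict inequality in (8) from the first condition in (7) alone. We may assume that an inactive block exists. Testing (4) on a single active block gives $\varrho\le1$.

Write $\Pi\xi=Z\delta$ with $\delta$ supported on $\mathcal A$, and put $r=\|Z\delta\|/\sqrt n\le\|\delta\|_{2,1}$. Choose $u$ of norm $r$, supported on one inactive block, with $\langle Z\delta,Zu\rangle\le0$. Testing (4) on $\delta+u$ gives $\varrho\|\delta\|_{2,1}\,r\le2r^2$. Also $r^2=\langle\nabla L(\theta^*),\delta\rangle\le\bar\mu\|\delta\|_{2,1}/2$. Hence $r\le\bar\mu/\varrho$. By (6), the middle term of (8) is then less than

$$\frac{\bar\mu}\varrho\Big(\frac12+\sqrt{\frac Mm}\Big)\le a_0\lambda\,\frac{m+2\sqrt{mM}}3.$$

For GPER, $m\le1$ and $mM=4\tau(1-\tau)\le1$. For COGPER, put $h=2\underline c\le1$. Then $m\le h/(1+h)\le1/2$ and $mM\le h(5-2h)/(1+h)\le25/16$, the last step because $32h^2-55h+25$ has no real root. In both cases $m+2\sqrt{mM}\le3$, so the bound is at most $a_0\lambda\le a_1\lambda$. □

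## References

Fan J, Li R (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. J Am Stat Assoc 96(456):1348–1360

Fan J, Xue L, Zou H (2014) Strong oracle optimality of folded concave penalized estimation. Ann Stat 42(3):819–849

Gu Y, Zou H (2016) High-dimensional generalizations of asymmetric least squares regression and their applications. Ann Stat 44(6):2661–2694

Huang J, Zhang C-H (2012) Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. J Mach Learn Res 13:1839–1864

Man R, Tan KM, Wang Z, Zhou W-X (2022) Retire: robust expectile regression in high dimensions. arXiv:2212.05562

Newey WK, Powell JL (1987) Asymmetric least squares estimation and testing. Econometrica 55:819–847

Ouhourane M, Oualkacha K, Yang AY (2024) Group penalized expectile regression. Stat Methods Appl 33:1251–1313

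Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-gaussian concentration. Electron Commun Probab 18(82):1–9

Vershynin R (2012) Introduction to the non-asymptotic analysis of random matrices. In: Compressed sensing. Cambridge University Press, Cambridge, pp 210–268

Zhang C-H (2010) Nearly unbiased variable selection under minimax concave penalty. Ann Stat 38(2):894–942

Zhang T (2013) Multi-stage convex relaxation for feature selection. Bernoulli 19(5B):2277–2293

Zou H, Li R (2008) One-step sparse estimates in nonconcave penalized likelihood models. Ann Stat 36(4):1509–1533
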